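\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\widehat{V}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\title{Optimal Convergence Rates to Shared Equilibria\\ under Extended Transitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

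\begin{document}
\maketitle

\begin{abstract}
We study projected gradient ascent on a policy shared by the agents of an extended transitive Markov game. Vadori et al.\ bound the time to visit an $\epsilon$-shared equilibrium by $\diam(\Phi)/\varphi(c\epsilon^2)$, where $\Phi$ is an ordinal potential and $\varphi$ its modulus. This is at best of order $\epsilon^{-2}$. Under explicit Markov and exploration assumptions, we show that the path followed by the algorithm has bounded length, uniformly in $\Phi$, $\varphi$, the learning rates and the number of agents. Consequently, for every constant learning rate, the iterates converge to an exact shared equilibrium, and all but $O(1/\epsilon)$ of them are $\epsilon$-shared equilibria. The order $1/\epsilon$ is optimal. Our constant is doubly exponential in the number of policy parameters, and at least one exponential is unavoidable. We also obtain almost sure convergence for a minibatch version of the projected method with additive noise.
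\end{abstract}

\section{Introduction}

\textbf{Learning context.} In the dealer market simulator of Vadori et al.\ \cite{vadori}, liquidity providers with different objectives all use one policy, conditioned on their type. Training this policy amounts to self-play in a symmetric two-player game, whose symmetric Nash equilibria are called \textit{shared equilibria}. Self-play can cycle in general. To exclude this, \cite{vadori20,vadori} assume \textit{extended transitivity}: a deviation that earns $t>0$ against the current policy raises a bounded function $\Phi$ by at least $\varphi(t)>0$.

The main convergence result of \cite{vadori}, theorem 3.9, concerns projected gradient ascent (PGA) with a learning rate $\alpha<2/\beta$, where $\beta$ is a smoothness constant. It states that some iterate of index at most $N$ is an $\epsilon$-shared equilibrium once
\begin{equation}\label{old}
N\ \geq\ \diam(\Phi)\Big/\varphi\left(\frac{\alpha(2-\alpha\beta)\,\epsilon^2}{8m\,\D_\epsilon^2\,(1+2\alpha\beta)^2}\right).
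\end{equation}
Here $m$ is the number of state-type pairs and $\D_\epsilon$ is a distribution mismatch coefficient. Except in trivial games, $\varphi(t)=O(t)$ (remark \ref{rphi}), so (\ref{old}) is never better than order $\epsilon^{-2}$. Convergence of the whole sequence is obtained in \cite{vadori} when the equilibrium is unique, and the projected method with noisy gradients is left open.

\textbf{Our goal and desiderata.} The algorithm never sees $\Phi$ or $\varphi$, and neither is known in applications. We look for a guarantee with the following properties.
\begin{itemize}
\item \textbf{(Desideratum 1)} It does not involve $\Phi$ or $\varphi$, and has the best possible order in $\epsilon$.
\item \textbf{(Desideratum 2)} It gives convergence of the iterates, for any constant learning rate and any set of equilibria.
\item \textbf{(Desideratum 3)} It tolerates errors in the gradient.
\end{itemize}

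\textbf{Our Contributions.} We bound the total length of the PGA path by a constant that depends only on the number of parameters, the discount factor and an exploration constant. This replaces (\ref{old}) by $C/\epsilon$, a bound which moreover counts \textit{all} iterates that fail to be $\epsilon$-shared equilibria, and it gives convergence of the iterates (theorem \ref{main}). Since $C$ is very large, we also sharpen (\ref{old}) in its own parameters: with a large learning rate, $\varphi(c\epsilon^2)$ becomes $\varphi(c\epsilon)$ (proposition \ref{pphi}). We then treat additive noise, using minibatches and an observable acceptance test (theorem \ref{noise}). Finally, we construct games on which PGA needs $(2^m-1)/(4\alpha\epsilon)$ iterations (theorem \ref{lower}). We work under a Markov assumption and an exploration assumption. Conditions of both kinds are used implicitly in the proof of (\ref{old}), which can fail without them (remark \ref{rneed}).

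\textbf{Related work.} For a single agent, PGA reaches an $\epsilon$-optimal policy in $O(\epsilon^{-2})$ iterations \cite{agarwal}. This was improved to $O(1/\epsilon)$ \cite{xiao}, for every constant learning rate \cite{liu}. These proofs follow the increase of one fixed value function, which a game does not provide. In Markov games with an exact potential, projected gradient methods have $O(\epsilon^{-2})$ guarantees \cite{leonardos,ding}, recently extended to general utilities \cite{bpv}. For ordinal potential games, \cite{barakat} studies normalized dynamics under a continuously differentiable potential. Our results do not subsume these: a symmetric anti-coordination game has an exact potential but is not extended transitive.

When the payoff is linear in the deviating policy, extended transitivity makes the gradient field cyclically quasi-monotone, a notion from revealed preference theory (see \cite{dp}). An example is the gradient of a convex function that is being \textit{maximized}. In that case \cite{fl} shows that accumulation points of PGA are stationary, even for large learning rates. Finite length of gradient methods is known for objectives with a Kurdyka--{\L}ojasiewicz property \cite{abs,josz}, but our field need not be a gradient and $\Phi$ need not be continuous.

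Our proof is closest to the theory of self-contracted curves \cite{mp,dddl,st,bd}. We borrow from Manselli and Pucci \cite{mp} the idea of paying for length with the growth of an averaged support function. The results of that theory do not apply directly, because a projected step may move towards earlier iterates, and natural relaxations of self-contractedness admit curves of infinite length \cite{ddd}. Our lower bound uses Afriat's construction of a convex function from ordinal data \cite{afriat}.

\section{Supertype-based model with a shared policy}

\subsection{Agent types and shared equilibria}

\textbf{Markov game setting.} We use the finite model of \cite{vadori}, section 3.1. Each of finitely many agents has a state in $\Ss$, an action in $\As$ with $|\As|\geq2$, and a type in $\Ss^\lambda$. The type is drawn at time $0$ from a distribution specified by the agent's supertype. The joint state is a Markov chain controlled by the joint action. Rewards are bounded by $R$ in absolute value and discounted by $\zeta\in[0,1)$. We write
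$$
\Sigma:=\Ss\times\Ss^\lambda,\qquad m:=|\Sigma|,\qquad K:=m|\As|,\qquad H:=(1-\zeta)^{-1}.
$$
A shared policy is a point $x=(x_\sigma)_{\sigma\in\Sigma}$ of $\X:=\Delta(\As)^\Sigma\subset\R^K$. Norms are Euclidean unless indicated, so $\|x\|\leq\sqrt m$ and $\|x-y\|\leq\sqrt{2m}$ on $\X$.

An initial law $\mu$ is a joint law of the agents' states and types; we allow correlation. Let $\V_\mu(y,x)$ be the expected discounted reward of a uniformly chosen agent who uses $y$ while all others use $x$. This is a rational function without poles on $\X\times\X$, hence smooth. As in \cite{vadori}, equilibria are measured under $\mu$, while training may use another initial law $\tmu$. Set
$$
\gap(x):=\max_{y\in\X}\V_\mu(y,x)-\V_\mu(x,x),\qquad \gain(y,x):=\V_{\tmu}(y,x)-\V_{\tmu}(x,x).
$$
The function $\gap$ is continuous. The policy $x$ is an \textit{$\epsilon$-shared equilibrium} if $\gap(x)\leq\epsilon$, and a \textit{shared equilibrium} if $\gap(x)=0$.

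\subsection{Assumptions and learning rule}

\begin{assumption}\label{et}
\textbf{(Extended transitivity \cite{vadori})} There is a bounded $\Phi:\X\to\R$ with the following property. For each $t>0$ there is $\delta_t>0$ such that $\gain(y,x)>t$ implies $\Phi(y)-\Phi(x)>\delta_t$.
\end{assumption}

A \textit{modulus} is a strictly increasing $\varphi$ with $\varphi(0)=0$ such that $\Phi(y)-\Phi(x)\geq\varphi(\gain(y,x))$ whenever $\gain(y,x)>0$. We write $\diam(\Phi):=\sup\Phi-\inf\Phi$.

\begin{assumption}\label{markov}
\textbf{(Markov deviations)} For each $x\in\X$ there is a Markov decision process $\mathcal M_x$ with states $\Sigma$, actions $\As$ and rewards bounded by $R$ such that, for $\nu\in\{\mu,\tmu\}$ and all $y$, $\V_\nu(y,x)$ is the value of $y$ in $\mathcal M_x$ started from $\bar\nu$. Here $\bar\nu$ is the law under $\nu$ of the state and type of a uniformly chosen agent.
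\end{assumption}

This holds when the agents observe a common state, types are deterministic, and agents of equal type are interchangeable. It also holds for arbitrary supertypes when $\mu=\tmu$ and either $\zeta=0$ or $|\Ss|=1$. Let $d^\nu_{y,x}\in\Delta(\Sigma)$ be the normalized discounted visiting distribution of $y$ in $\mathcal M_x$ started from $\bar\nu$, and abbreviate $d_{y,x}:=d^{\tmu}_{y,x}$.

\begin{assumption}\label{explore}
\textbf{(Exploration)} There is $\rho\in(0,1]$ with $d_{y,x}(\sigma)\geq\rho$ for all $x,y,\sigma$.
\end{assumption}

If a uniformly chosen agent starts at each $\sigma$ with $\tmu$-probability at least $p_0>0$, one can take $\rho=(1-\zeta)p_0$. The mismatch coefficient $\D$ is the supremum of $d^\mu_{y,x}(\sigma)/d_{x,x}(\sigma)$ over $\sigma$, $x$ and maximizers $y$ of $\V_\mu(\cdot,x)$. Thus $\D\leq1/\rho$.

\begin{remark}\label{rneed}
The proof of (\ref{old}) applies single-agent gradient domination to $\V(\cdot,x)$, which is what assumption \ref{markov} justifies. Some such assumption is needed. Take two agents of different types, $\Ss=\As=\{0,1\}$, $\zeta=1/2$, and independent uniform initial states. The state of agent 1 never changes. Agent 2 earns nothing, and its state records the last action of agent 1. Agent 1 earns $1$ if its action and this record are both $1$, earns $1/2$ if both are $0$, and earns $0$ otherwise. Then $\V(y,x)$ does not depend on $x$, so assumption \ref{et} holds. Playing action $1$ with probability $\xi$ is worth $(1+\xi)/4+\xi^2+(1-\xi)^2/2$ to agent 1. Hence PGA never leaves $\xi=0$, although $\xi=1$ is better.

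Assumption \ref{explore} is stronger than the condition $\D_\epsilon<\infty$ of \cite{vadori}, in which $x$ ranges over $\epsilon$-shared equilibria only. That condition is not sufficient. Let a single agent start in state $0$, with $\zeta=1/2$. Action $0$ keeps it there, action $1$ moves it to an absorbing state $1$, and only action $1$ in state $1$ is rewarded. Nearly optimal policies spend a definite fraction of the discounted time in each state, so $\D_\epsilon<\infty$ for small $\epsilon$. Yet the gradient vanishes at the policy that always plays $0$.
\end{remark}

\textbf{Shared policy gradient.} Let $Q_x$ be the action-value function of $x$ in $\mathcal M_x$. By the policy gradient theorem (see \cite{agarwal}), $\nabla_1\V_{\tmu}(x,x)$ is the vector $F(x)$ with blocks
$$
F(x)_\sigma:=H\,d_{x,x}(\sigma)\,Q_x(\sigma,\cdot),\qquad\text{so that}\qquad \|F(x)\|\leq M:=RH^2\sqrt{|\As|}.
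$$
A gradient on $\X$ is only defined up to adding a constant to each block, which does not affect the Euclidean projection $P_\X$. The PGA update of \cite{vadori} is
\begin{equation}\label{pga}
\theta_{n+1}=P_\X\left[\theta_n+\alpha_nF(\theta_n)\right].
\end{equation}

\section{Convergence properties of shared-policy learning}

Assumptions \ref{et}, \ref{markov} and \ref{explore} are in force throughout. Proofs are in the appendix. We set
$$
L_*:=\left(\frac{24\cdot2^KK^{3/2}H}{\rho^2}\right)^{2(2K+1)!!},\qquad Z_\alpha:=M+\frac{\sqrt{2m}}{\alpha},
$$
where $(2K+1)!!=1\cdot3\cdots(2K+1)$.

\subsection{Convergence in the case of exact gradients}

\begin{theorem}\label{main}
Let $\theta_0\in\X$, let $(\alpha_n)$ be any positive learning rates, and let $(\theta_n)$ follow (\ref{pga}). Then
\begin{equation}\label{sums}
\sum_{n\geq0}\|\theta_{n+1}-\theta_n\|\leq L_*,\qquad\qquad \sum_{n\geq0}\frac{\gap(\theta_n)}{Z_{\alpha_n}}\leq\D L_*.
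\end{equation}
In particular $(\theta_n)$ converges, and its limit is a shared equilibrium if $\sum\alpha_n=+\infty$. If $\alpha_n\geq\alpha>0$ for all $n$, then for every $\epsilon>0$,
\begin{equation}\label{count}
\#\{n\geq0:\ \theta_n\text{ is not an $\epsilon$-shared equilibrium}\}\ \leq\ \frac{\D L_*Z_\alpha}{\epsilon}.
\end{equation}
\end{theorem}

The right side of (\ref{count}) also bounds the index of the first $\epsilon$-shared equilibrium. By the next remark, in any nontrivial game and at any fixed learning rate, it is smaller than (\ref{old}) by a factor of order at least $1/\epsilon$ as $\epsilon\to0$.

\begin{remark}\label{rphi}
Suppose that some $x$ is not a fixed point of PGA, so that $\ip{F(x)}{y-x}>0$ for some $y\in\X$. Put $x_s:=x+s(y-x)$. By smoothness there are $c,s_0>0$ with $\gain(x_{s+h},x_s)\geq ch$ for $0\leq s<s+h\leq s_0$. Hence $\lfloor s_0/h\rfloor\varphi(ch)\leq\diam(\Phi)$, and every modulus satisfies $\varphi(t)=O(t)$ as $t\to0$.
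\end{remark}

Theorem \ref{main} follows from a length bound that also allows inexact gradients.

\begin{definition}
\textbf{(Admissible step)} A step from $x\in\X$ to $x'$ is admissible if $x'=P_\X[x+\alpha G]$ for some $\alpha>0$ and $G\in\R^K$ with $\alpha\|G-F(x)\|\leq\frac{\rho^2}{2}\|x'-x\|$.
\end{definition}

\begin{theorem}\label{length}
\textbf{(Bounded length)} If every nonzero step of a sequence $(x_j)$ in $\X$ is admissible, then $\sum_j\|x_j-x_{j-1}\|\leq L_*$.
\end{theorem}

The proof of (\ref{old}) compares each iterate with the next one. We use a further consequence of transitivity: \textit{no earlier iterate} is a profitable deviation from the current one. The next lemma turns this into geometric information about earlier iterates with the same support as the new one. Let $\kappa:=H\sqrt{|\As|}/\rho$.

\begin{lemma}\label{step}
Let $x\to x'$ be admissible, with $v:=x'-x\neq0$. There is $b\in\R^K$ with $\|b\|\leq2\kappa$ such that, for all $z\in\X$ with $\supp z\subseteq\supp x'$,
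$$
\frac{\alpha}{\|v\|}\gain(z,x)\ \geq\ \frac\rho2\|v\|+\ip{b}{z-x'}-2\kappa\|z-x'\|^2.
$$
\end{lemma}

So each iterate is separated from its predecessors on the same face of $\X$ by a margin proportional to the step. The curvature $\kappa$ stays bounded as the step tends to $0$, which smoothness of $\V$ alone would not give.

Between two visits to a face, the path moves in a way that this face does not control. The next lemma shows that such movement can create only an arbitrarily small amount of margin per unit of length. We can therefore add up the margins over all faces and absorb the error.

\begin{lemma}\label{geo}
Let $k\geq0$ be an integer, $0<\gamma\leq1/(96\max\{k,1\})$, and $C_k:=\gamma^{2-2(2k+1)!!}$. Let $\ell_1,\dots,\ell_J$ be affine functions on $\R^k$ with gradients $p_1,\dots,p_J$, and let $u_1,\dots,u_J$ lie in the closed unit ball. Suppose that $h_1,\dots,h_J,g\geq0$ satisfy
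\begin{align}
\ell_i(u_j)&\leq\ell_j(u_j)-h_j&&\text{for all }i<j,\label{ha}\\
\ell_i(u_j)&\leq\ell_j(u_j)-h_j+g&&\text{for all }i,j.\label{hb}
\end{align}
Then
$$
\sum_{j=1}^Jh_j\ \leq\ k\gamma\sum_{j=2}^J\|p_j-p_{j-1}\|+C_k\,g.
$$
\end{lemma}

When a good modulus is known and $\epsilon$ is moderate, the following elementary bound is more useful than (\ref{count}). It rests on the fact, used in \cite{liu} for one agent, that a projected step of any size is an improvement at every state. As in \cite{vadori}, $\beta:=2\zeta R|\As|H^3$.

\begin{proposition}\label{pphi}
Let $\varphi$ be a modulus, $\alpha_n\equiv\alpha>0$ and $\omega:=\max\{\rho,1-\alpha\beta/2\}$. The left side of (\ref{count}) is also at most
$$
\diam(\Phi)\Big/\varphi\left(\omega\min\left\{\frac{\epsilon}{2\D},\frac{\alpha\epsilon^2}{4m\D^2}\right\}\right).
$$
\end{proposition}

For $\alpha<2/\beta$ and $\alpha\epsilon\leq2m\D$, this recovers (\ref{old}) with $\D$ in place of $\D_\epsilon$. For $\alpha\geq2m\D/\epsilon$, it gives $\diam(\Phi)/\varphi(\rho\epsilon/(2\D))$.

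\subsection{Convergence in the case of noisy gradients}

Theorems 3.13 and 3.14 of \cite{vadori} avoid the projection by using a regularized softmax policy. They assume that the regularized game is extended transitive and that the noise is proportional to the gradient. We keep the projection and the original game, and allow additive noise.

Suppose that at any $x$ we can draw independent unbiased samples of $F(x)$ whose error is at most $s>0$ in each coordinate. Fix $\alpha>0$ and $p\in(0,1)$. At iteration $n$, let $G_n$ be the mean of
$$
B_n:=\left\lceil2Ks^2(n+1)^2\ln\left(4K(n+1)^2/p\right)\right\rceil
$$
fresh samples at $\theta_n$, let $\theta_n^+:=P_\X[\theta_n+\alpha G_n]$, and set
\begin{equation}\label{spga}
\theta_{n+1}:=\theta_n^+\quad\text{if }\|\theta_n^+-\theta_n\|\geq\frac{2\alpha}{\rho^2(n+1)},\qquad\theta_{n+1}:=\theta_n\quad\text{otherwise}.
\end{equation}
The test requires no evaluation of $\V$ or $\Phi$.

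\begin{theorem}\label{noise}
\textbf{(Additive noise)} The iterates (\ref{spga}) converge almost surely to a shared equilibrium. With probability at least $1-p$, for all $\epsilon>0$,
$$
\#\{n\geq0:\gap(\theta_n)>\epsilon\}\ \leq\ \frac{2\D Z_\alpha\,(L_*+3\alpha/\rho^2)}{\epsilon}.
$$
On this event an $\epsilon$-shared equilibrium is reached after $O(\epsilon^{-3}\ln(1/\epsilon))$ samples as $\epsilon\to0$, with a constant independent of $\Phi$ and $\varphi$.
\end{theorem}

\subsection{Optimality of the rate}

\begin{theorem}\label{lower}
Let $m\geq2$, $\zeta\in[0,1)$, $0<\alpha\leq4m$ and $0<\epsilon\leq\alpha/(128m^2)$. There is a game with one state, $m$ types, two actions and $R=1$ that satisfies assumptions \ref{et}, \ref{markov} and \ref{explore} with $\rho=1/m$ and $\D=1$, and there is $\theta_0\in\X$, such that PGA with learning rate $\alpha$ has
$$
\gap(\theta_n)>\epsilon\qquad\text{for all }n<\frac{2^m-1}{4\alpha\epsilon}.
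$$
\end{theorem}

For these parameters the worst-case number of iterations is therefore $\Theta(1/(\alpha\epsilon))$, with constants depending only on $m$ and $\zeta$. Moreover, any bound that is uniform in $\Phi$, $\varphi$ and the number of agents must grow at least exponentially in $m$.

\begin{remark}
The exponent of $\epsilon$ cannot be lowered even if the constant may depend on the game. Take $2k+1$ agents of one type, one state and $\zeta=0$. Action $0$ pays nothing, and action $1$ pays agent $i$ the amount $\prod_{j\neq i}(a_j-\frac12)$. Identify a policy with its probability $\xi$ of action $1$. Then $\gain(\xi',\xi)=(\xi-\frac12)^{2k}(\xi'-\xi)$, so assumption \ref{et} holds with $\Phi(\xi)=\xi$. For $\alpha=1$ and $\xi_0=0$, the numbers $t_n:=\frac12-\xi_n$ satisfy $t_{n+1}=t_n-t_n^{2k}/2$. Hence $t_n\asymp n^{-1/(2k-1)}$ and $\gap(\xi_n)\asymp t_n^{2k}$, so PGA needs of order $\epsilon^{-1+1/(2k)}$ iterations.
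\end{remark}

\section{Conclusion}

Extended transitivity constrains the whole history of self-play, and this constraint bounds the length of the projected gradient path. The resulting rate $1/\epsilon$ is optimal, needs no knowledge of the potential, and comes with convergence of the iterates. We have not determined the dependence on the dimension: our upper bound has $\ln L_*=K^{O(K)}\ln(2H/\rho)$, while our lower bound is singly exponential. We also leave open whether theorem \ref{noise} has an analogue with a fixed batch size and no acceptance test.

\begin{thebibliography}{99}
\bibitem{afriat} S. N. Afriat. The construction of utility functions from expenditure data. \textit{International Economic Review}, 8, 1967.
\bibitem{agarwal} A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \textit{JMLR}, 22, 2021.
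\bibitem{abs} H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \textit{Mathematical Programming}, 137, 2013.
\bibitem{barakat} A. Barakat. Learning in continuous games from pairwise preference feedback. arXiv:2610.05428.
\bibitem{bpv} A. Barakat, I. Panageas, A. Varvitsiotis. Convex Markov games and beyond: new proof of existence, characterization and learning algorithms for Nash equilibria. arXiv:2602.12181.
\bibitem{bd} A. B\"ohm, A. Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. \textit{Journal of Convex Analysis}, 29, 2022.
\bibitem{dddl} A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. arXiv:1211.3227.
\bibitem{ddd} A. Daniilidis, R. Deville, E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. arXiv:1802.09637.
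\bibitem{dp} L. De Pascale, P. Pegon. A Rockafellar theorem for cyclically quasi-monotone maps: the regular non-vanishing case. Preprint, 2025.
\bibitem{ding} D. Ding, C.-Y. Wei, K. Zhang, M. Jovanovi\'c. Independent policy gradient for large-scale Markov potential games. arXiv:2202.04129.
\bibitem{fl} P. Felzenszwalb, H. Lee. Projected subgradient ascent for convex maximization. arXiv:2511.00741.
\bibitem{john} F. John. Extremum problems with inequalities as subsidiary conditions. In \textit{Studies and Essays Presented to R. Courant}, 1948.
\bibitem{josz} C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534.
\bibitem{kl} S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. \textit{ICML}, 2002.
\bibitem{leonardos} S. Leonardos, W. Overman, I. Panageas, G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. arXiv:2106.01969.
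\bibitem{liu} J. Liu, W. Li, D. Lin, K. Wei, Z. Zhang. On the convergence of projected policy gradient for any constant step sizes. arXiv:2311.01104.
\bibitem{mp} P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. \textit{Geometriae Dedicata}, 38, 1991.
\bibitem{st} E. Stepanov, Y. Teplitskaya. Self-contracted curves have finite length. \textit{Journal of the London Mathematical Society}, 2017.
\bibitem{vadori20} N. Vadori, S. Ganesh, P. Reddy, M. Veloso. Calibration of shared equilibria in general sum partially observable Markov games. arXiv:2006.13085.
\bibitem{vadori} N. Vadori, L. Ardon, S. Ganesh, T. Spooner, S. Amrouni, J. Vann, M. Xu, Z. Zheng, T. Balch, M. Veloso. Towards multi-agent reinforcement learning driven over-the-counter market simulations. arXiv:2210.07184.
\bibitem{xiao} L. Xiao. On the convergence rates of policy gradient methods. \textit{JMLR}, 23, 2022.
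\end{thebibliography}

\appendix
\section{Appendix}

\textbf{Preliminary facts.} The performance difference lemma \cite{kl}, applied in $\mathcal M_x$, states that for $\nu\in\{\mu,\tmu\}$,
\begin{equation}\label{pdl}
\V_\nu(y,x)-\V_\nu(x,x)=H\sum_\sigma d^\nu_{y,x}(\sigma)\ip{Q_x(\sigma,\cdot)}{y_\sigma-x_\sigma}.
\end{equation}
For fixed $x$, let $W(y)$ be the diagonal matrix that multiplies block $\sigma$ by $d_{y,x}(\sigma)/d_{x,x}(\sigma)$. Its diagonal entries lie in $[\rho,1/\rho]$, and (\ref{pdl}) gives
\begin{equation}\label{gainW}
\gain(y,x)=\ip{W(y)F(x)}{y-x}.
\end{equation}
The row vector $d_{y,x}$ equals $\zeta d_{y,x}T_y$ plus a term independent of $y$, where $T_y$ is the transition matrix of $y$ in $\mathcal M_x$. Therefore $\|d_{y,x}-d_{z,x}\|_1\leq\zeta\|d_{y,x}-d_{z,x}\|_1+\zeta\max_\sigma\|y_\sigma-z_\sigma\|_1$, and so
\begin{equation}\label{lip}
\|d_{y,x}-d_{z,x}\|_1\leq\zeta H\sqrt{|\As|}\,\|y-z\|,\qquad\|W(y)-W(z)\|_{\mathrm{op}}\leq\kappa\|y-z\|.
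\end{equation}
Let $\Gamma(x):=\max_{y\in\X}\ip{F(x)}{y-x}$. Take $\nu=\mu$ and a best response $y$ in (\ref{pdl}), and bound each inner product by its maximum over $y_\sigma$, which is nonnegative. This gives the usual gradient domination inequality \cite{agarwal}:
\begin{equation}\label{dom}
\gap(x)\leq\D\,\Gamma(x).
\end{equation}
Finally, let $x'=P_\X[x+\alpha G]$ for any $G$, and $v=x'-x$. The projection acts block by block, and its optimality condition is
\begin{equation}\label{proj}
\ip{\alpha G_\sigma-v_\sigma}{y_\sigma-x'_\sigma}\leq0\qquad\text{for all }\sigma\in\Sigma,\ y\in\X.
\end{equation}
Writing $\ip{F(x)}{y-x}=\ip{F(x)}{v}+\ip{G}{y-x'}+\ip{F(x)-G}{y-x'}$, we deduce from (\ref{dom}) and (\ref{proj}) that
\begin{equation}\label{gapstep}
\gap(x)\leq\D\left(Z_\alpha\|v\|+\sqrt{2m}\,\|G-F(x)\|\right).
\end{equation}

\medskip
\textbf{Proof of lemma \ref{step}.} By (\ref{proj}), $x'_\sigma$ maximizes the linear form $\ip{\alpha G_\sigma-v_\sigma}{\cdot}$ over the simplex. So does $z_\sigma$, since its support is contained in that of $x'_\sigma$. Hence $\ip{\alpha G_\sigma-v_\sigma}{z_\sigma-x_\sigma}\geq0$ for each $\sigma$.

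Put $q:=v-\alpha(G-F(x))$, so that $\alpha F(x)=q+(\alpha G-v)$. Admissibility gives $\|q-v\|\leq\rho^2\|v\|/2$ and $\|q\|\leq2\|v\|$. Since $W(z)$ is a positive scalar on each block, (\ref{gainW}) yields
\begin{align*}
\alpha\gain(z,x)&\geq\ip{W(z)q}{z-x}\\
&=\ip{W(z)q}{v}+\ip{W(x')q}{z-x'}+\ip{(W(z)-W(x'))q}{z-x'}.
\end{align*}
The first term is at least $\rho\|v\|^2-\rho^{-1}\|q-v\|\|v\|\geq\rho\|v\|^2/2$. By (\ref{lip}), the third is at least $-2\kappa\|v\|\|z-x'\|^2$. It remains to take $b:=W(x')q/\|v\|$, whose norm is at most $2/\rho\leq2\kappa$. \qed

\medskip
\textbf{Proof of lemma \ref{geo}.} We use induction on $k$. For $k=0$ the $\ell_j$ are constants and $C_0=1$. By (\ref{ha}), $h_j\leq\ell_j-\ell_{j-1}$ for $j\geq2$. Hence $\sum h_j\leq\ell_J-\ell_1+h_1\leq g$ by (\ref{hb}).

Let $k\geq1$, $C:=C_{k-1}\geq1$ and $\tau:=\gamma/(4C)$. For a nonempty interval $I$ of indices, put
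$$
L(I):=\sum_{j:\ j-1,j\in I}\|p_j-p_{j-1}\|,\qquad g(I):=\max_{i,j\in I}\left(\ell_i(u_j)-\ell_j(u_j)+h_j\right),
$$
and let $L:=L(\{1,\dots,J\})$. Both quantities increase with $I$, and $h_j\leq g(I)\leq g$ for $j\in I$. Call $I$ \textit{thin} if the points $(u_j)_{j\in I}$ lie within distance $\tau$ of one affine hyperplane. Singletons are thin.

\textit{Step 1: thin intervals.} Let $I$ be thin. There are a unit vector $e$ and a number $a$ such that, for $j\in I$, $u_j=u_j'+(a+t_j)e$ with $u'_j\in e^\perp$, $\|u_j'\|\leq1$ and $|t_j|\leq\tau$. Let $s_j:=L(I\cap[1,j])$, and define affine functions on $e^\perp$ by
$$
\ell_j'(u'):=\ell_j(u'+ae)+\tau s_j.
$$
For $i,j\in I$,
$$
\ell'_i(u'_j)-\ell'_j(u'_j)=\ell_i(u_j)-\ell_j(u_j)-t_j\ip{e}{p_i-p_j}+\tau(s_i-s_j).
$$
Since $\|p_i-p_j\|\leq|s_i-s_j|$, the last two terms add up to at most $0$ if $i<j$, and to at most $2\tau L(I)$ in all cases. So the primed data satisfy (\ref{ha}) and (\ref{hb}), with $g(I)+2\tau L(I)$ in place of $g$. The gradients of the $\ell'_j$ are the orthogonal projections of the $p_j$. By induction,
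\begin{equation}\label{thin}
\sum_{j\in I}h_j\leq\left((k-1)\gamma+2C\tau\right)L(I)+Cg(I).
\end{equation}

\textit{Step 2: a partition.} Split $\{1,\dots,J\}$ into consecutive blocks. Each block is the shortest interval that starts at the first unused index and is not thin; if there is none, the remaining indices form a final thin block. Removing the last index of any block leaves a thin or empty interval. The removed index contributes at most $g(I)$, so (\ref{thin}) gives
\begin{equation}\label{blocks}
\sum_{j=1}^Jh_j\leq\left((k-1)\gamma+2C\tau\right)L+2C\sum_{\text{blocks }I}g(I).
\end{equation}
Call a block \textit{heavy} if it is not thin and $g(I)>\tau L(I)$. The other blocks contribute at most $\tau L+g$ to the last sum.

\textit{Step 3: heavy blocks.} Define convex functions
$$
f_0:=\max_{i\leq J}\ell_i-g,\qquad f_j:=\max\{f_0,\ell_1,\dots,\ell_j\}.
$$
They increase with $j$, and $f_J-f_0=g$. By (\ref{ha}) and (\ref{hb}), $f_{j-1}(u_j)\leq\ell_j(u_j)-h_j$.

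Let $I=\{j_1,\dots,j_2\}$ be heavy, and let $i,j\in I$ attain the maximum defining $g(I)$. Then $\ell_l(u_j)\leq\ell_i(u_j)$ for all $l\in I$. The convex function $\psi:=f_{j_1-1}-\ell_i$ satisfies $\psi(u_j)\leq-g(I)$, and for $l\in I$,
$$
\psi(u_l)\leq\ell_l(u_l)-\ell_i(u_l)\leq\ip{p_l-p_i}{u_l-u_j}\leq2L(I)\leq2g(I)/\tau.
$$
Let $U$ be the convex hull of $(u_l)_{l\in I}$, and $U':=(1-\frac\tau6)u_j+\frac\tau6U$, a subset of the unit ball. By convexity, on $U'$ we have
$$
\psi\leq-\left(1-\tfrac\tau6\right)g(I)+\tfrac13g(I)\leq-\tfrac12g(I).
$$
As $f_{j_2}\geq\ell_i$, it follows that $f_{j_2}-f_{j_1-1}\geq g(I)/2$ on $U'$.

Because $I$ is not thin, $U$ has width greater than $2\tau$ in every direction. John's theorem \cite{john} states that a convex body in $\R^k$ contains an ellipsoid whose dilation by $k$ about its center contains the body. The shortest semi-axis of this ellipsoid is thus at least $\tau/k$. So $U'$ contains a ball of radius $\tau^2/(6k)$, and the mean of $f_{j_2}-f_{j_1-1}$ over the unit ball is at least $\frac12g(I)(\tau^2/(6k))^k$. Over all blocks, these means are nonnegative and add up to $g$. Hence
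$$
\sum_{\text{heavy }I}g(I)\leq2(6k/\tau^2)^kg.
$$

\textit{Step 4: the constants.} Substituting in (\ref{blocks}),
$$
\sum_jh_j\leq\left((k-1)\gamma+4C\tau\right)L+6C(6k/\tau^2)^kg.
$$
The coefficient of $L$ is $k\gamma$. We have $6k/\tau^2=96kC^2/\gamma^2\leq C^2\gamma^{-3}$ and $6\leq1/\gamma$. So the coefficient of $g$ is at most $\gamma^{-3k-1}C^{2k+1}=\gamma^{k+1-2(2k+1)!!}\leq C_k$. \qed

\medskip
\textbf{Proof of theorem \ref{length}.} It suffices to consider a finite sequence $x_0,\dots,x_J$ whose steps $v_j:=x_j-x_{j-1}$ are all nonzero. Let $L:=\sum_j\|v_j\|$, and let $b_j$ be the vector given by lemma \ref{step} for step $j$.

Taking $z=x_j$ in that lemma gives $\gain(x_j,x_{j-1})>0$. So $\Phi(x_j)$ increases with $j$. For $i<j$ we then have $\Phi(x_i)\leq\Phi(x_{j-1})$, and assumption \ref{et} forces $\gain(x_i,x_{j-1})\leq0$. If moreover $x_i$ and $x_j$ have the same support, lemma \ref{step} with $z=x_i$ gives
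\begin{equation}\label{sep}
\ip{b_j}{x_i-x_j}-2\kappa\|x_i-x_j\|^2\leq-\frac\rho2\|v_j\|.
\end{equation}
Put $B:=6\kappa\sqrt m$ and $c:=\rho/(2B)=\rho^2/(12H\sqrt K)$. For $1\leq j\leq J$ define
$$
\ell_j(u):=\ip{x_j}{u}-\frac{2\kappa}{B}\|x_j\|^2,\qquad u_j:=\frac{b_j+4\kappa x_j}{B},\qquad h_j:=c\|v_j\|.
$$
Then $\|u_j\|\leq1$, and expanding the square shows that
$$
B\left(\ell_i(u_j)-\ell_j(u_j)\right)=\ip{b_j}{x_i-x_j}-2\kappa\|x_i-x_j\|^2.
$$
By (\ref{sep}), condition (\ref{ha}) holds along the subsequence of indices $j\geq1$ for which $x_j$ has any given support. The right side above is always at most $\max_t2\kappa(t-t^2)=\kappa/2\leq B/12$, and $h_j\leq c\sqrt{2m}\leq\sqrt2/12$. So (\ref{hb}) holds with $g=1$.

Apply lemma \ref{geo} to each such subsequence, with $k=K$ and
$$
\gamma:=\frac{c}{2^{K+1}K}=\frac{\rho^2}{24\cdot2^KK^{3/2}H}\leq\frac1{96K},
$$
where we used $K\geq2$. The gradient of $\ell_j$ is $x_j$, and by the triangle inequality each subsequence has length at most $L$. There are at most $2^K$ supports, so summing gives
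$$
cL\leq2^K(K\gamma L+C_K)=\frac c2L+2^KC_K.
$$
Therefore $L\leq2^{K+1}C_K/c=C_K/(K\gamma)\leq\gamma^{-2(2K+1)!!}=L_*$. \qed

\medskip
\textbf{Proof of theorem \ref{main}.} Exact steps are admissible, so theorem \ref{length} gives the first bound in (\ref{sums}) and the convergence of $(\theta_n)$. The second bound follows from (\ref{gapstep}) with $G=F(\theta_n)$. We have $1/Z_{\alpha_n}\geq\min\{\alpha_n,1\}/Z_1$. So if $\sum\alpha_n=+\infty$, then $\liminf\gap(\theta_n)=0$, and by continuity the limit has zero gap. If $\alpha_n\geq\alpha$, then $\sum_n\gap(\theta_n)\leq\D L_*Z_\alpha$, which implies (\ref{count}). \qed

\medskip
\textbf{Proof of proposition \ref{pphi}.} Write $x=\theta_n$, $x'=\theta_{n+1}$, $v=x'-x$ and $F=F(x)$. Taking $y=x$ in (\ref{proj}) gives $\ip{F_\sigma}{v_\sigma}\geq\|v_\sigma\|^2/\alpha\geq0$ for each $\sigma$. By (\ref{gainW}), $\gain(x',x)\geq\rho\ip Fv$. By (\ref{pdl}), (\ref{lip}) and $|Q_x|\leq RH$, we also have
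$$
\gain(x',x)\geq\ip Fv-\zeta R|\As|H^3\|v\|^2\geq(1-\alpha\beta/2)\ip Fv.
$$
Thus $\gain(x',x)\geq\omega\ip Fv$. In particular every nonzero step increases $\Phi$.

The point $x'$ maximizes $\ip F{y-x}-\|y-x\|^2/(2\alpha)$ over $y\in\X$. Compare it with $x+t(y^*-x)$, where $y^*$ attains $\Gamma:=\Gamma(x)$ and $t:=\min\{1,\alpha\Gamma/(2m)\}$. This gives
$$
\ip Fv\geq t\Gamma-\frac{mt^2}{\alpha}\geq\min\left\{\frac\Gamma2,\frac{\alpha\Gamma^2}{4m}\right\}.
$$
If $\gap(x)>\epsilon$, then $\Gamma>\epsilon/\D$ by (\ref{dom}). The step then raises $\Phi$ by at least the denominator in the statement, and the total increase is at most $\diam(\Phi)$. \qed

\medskip
\textbf{Proof of theorem \ref{noise}.} Let $E_n$ be the event $\|G_n-F(\theta_n)\|\leq1/(n+1)$. Hoeffding's inequality, applied to each coordinate conditionally on the past, gives
$$
\mathbb P[E_n^c]\leq2K\exp\left(-\frac{B_n}{2Ks^2(n+1)^2}\right)\leq\frac{p}{2(n+1)^2}.
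$$
On $E_n$, an accepted step is admissible. Whether or not the step is accepted, we have $\|\theta_n^+-\theta_n\|\leq\|\theta_{n+1}-\theta_n\|+2\alpha/(\rho^2(n+1))$. Using (\ref{gapstep}) and $\sqrt{2m}\leq\alpha Z_\alpha$, we obtain on $E_n$
\begin{equation}\label{ngap}
\gap(\theta_n)\leq\D Z_\alpha\left(\|\theta_{n+1}-\theta_n\|+\frac{3\alpha}{\rho^2(n+1)}\right).
\end{equation}
By the Borel--Cantelli lemma, almost surely $E_n$ holds for all large $n$. Theorem \ref{length} is deterministic and applies to this tail of the sequence. So $(\theta_n)$ converges, and $\gap(\theta_n)\to0$ by (\ref{ngap}).

With probability at least $1-p$, all the $E_n$ hold, and the whole path has length at most $L_*$. If $\gap(\theta_n)>\epsilon$, one of the two terms in the parentheses of (\ref{ngap}) exceeds $\epsilon/(2\D Z_\alpha)$. This happens at most $2\D Z_\alpha L_*/\epsilon$ times for the first term, and at most $6\D Z_\alpha\alpha/(\rho^2\epsilon)$ times for the second. The sample bound follows from $\sum_{n\leq N}B_n=O(N^3\ln N)$. \qed

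\medskip
\textbf{Proof of theorem \ref{lower}.} Identify a policy with the vector $\xi\in[0,1]^m$ of its probabilities of action $1$. The game will have equally many agents of each type, and $\mu=\tmu$. Action $0$ will pay nothing, and action $1$ will pay an agent of type $l$ an expected $(1-\zeta)f_l(\xi)$ per period when the others use $\xi$. In such a game assumptions \ref{markov} and \ref{explore} hold with $\rho=1/m$ and $\D=1$. Moreover
\begin{equation}\label{cube}
\gain(\xi',\xi)=\frac1m\ip{f(\xi)}{\xi'-\xi},\qquad\text{and PGA is}\qquad\xi\mapsto P_{[0,1]^m}\left[\xi+\frac{\alpha}{2m}f(\xi)\right].
\end{equation}

\textit{Step 1: a slow path.} Let $r:=\alpha/(8m)\leq1/2$, so that $\epsilon\leq r/(16m)$. Put
$$
a(t):=\frac{2m\epsilon}{1-t}\quad\text{for }0\leq t<1-r,\qquad a(t):=\frac14\quad\text{for }1-r\leq t<1.
$$
Iterate $t\mapsto\min\{1,t+4ra(t)\}$ from $t=0$, noting that $4r=\alpha/(2m)$. While $t<1-r$, we have $2m\epsilon\leq a(t)\leq1/8$, so the increment is at most $r/2$. The orbit therefore enters $[1-r,1-r/2)$, and then jumps to $1$. All its values $t<1$ satisfy $a(t)(1-t)/m\geq2\epsilon$. While $t<1/2$ the increment is at most $2\alpha\epsilon$, so there are at least $1/(4\alpha\epsilon)$ such values.

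Take a Hamiltonian path $w_0,\dots,w_{2^m-1}$ along the edges of the cube, for instance a Gray code. Let $e_k:=w_{k+1}-w_k$. Let $o_k$ be the vector with entry $0$ in the coordinate that moves along this edge, and entry $2w_k(l)-1$ in every other coordinate $l$. Going through the edges in order, and through the values $t<1$ of the orbit on each edge, list the points and vectors
$$
z_n:=w_k+te_k,\qquad q_n:=a(t)e_k+\tfrac12o_k,\qquad 0\leq n<J,
$$
where $J\geq(2^m-1)/(4\alpha\epsilon)$. If $f(z_n)=q_n$ for all $n$, the iteration (\ref{cube}) visits $z_0,\dots,z_{J-1}$ in order, and each of these points has gap at least $2\epsilon$.

We claim that
\begin{equation}\label{acyc}
\ip{q_n}{z_i-z_n}<0\qquad\text{for all }i<n.
\end{equation}
The left side equals $a(t)\ip{e_k}{z_i-z_n}-\delta/2$, where $\delta$ is the $\ell^1$ distance between $z_i$ and $z_n$ in the coordinates fixed along edge $k$. If $z_i$ is listed on edge $k$, the first term is negative. If it is listed on edge $k-1$, the first term is $-ta(t)\leq0$ and $\delta>0$. Any earlier edge is disjoint from edge $k$, so some coordinate is fixed on both edges with different values. Then $\delta\geq1$, while the first term is at most $1/4$. This proves (\ref{acyc}).

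\textit{Step 2: an extended transitive field.} Following Afriat \cite{afriat}, define affine functions $A_n(\xi):=\eta_n+c_n\ip{q_n}{\xi-z_n}$ recursively. First choose $\eta_n>A_i(z_n)$ for all $i<n$. Then use (\ref{acyc}) to choose $c_n\geq1$ with $A_n(z_i)<\eta_i$ for all $i<n$. The convex function $\max_iA_i$ coincides with $A_n$ near $z_n$. Convolving it with a smooth probability density of small support gives a smooth convex $\Psi_0$ with $\nabla\Psi_0(z_n)=c_nq_n$. Let
$$
\chi_0:=1/\max\{1,2\|\nabla\Psi_0\|_\infty\},\qquad f^0:=\chi_0\nabla\Psi_0,
$$
where $\|\cdot\|_\infty$ is the largest absolute value of a coordinate. The field $f^0$ is continuous, with $\|f^0\|_\infty\leq1/2$ everywhere. Since $\|q_n\|_\infty=1/2$, we have $f^0(z_n)=q_n$.

On the cube, approximate $\Psi_0+\delta'\|\xi\|^2$ in $C^2$ by a polynomial $\Psi$, for a small $\delta'>0$, and approximate $\chi_0$ uniformly by a polynomial $\chi$. We can arrange that $\Psi$ is convex on the cube, $\chi$ is positive there, and $f:=\chi\nabla\Psi$ is uniformly as close to $f^0$ as we wish. As $f\to f^0$, the first $J$ iterates of (\ref{cube}) from $z_0$ converge to $z_0,\dots,z_{J-1}$, and their gaps converge too. Fix $f$ so that these gaps all exceed $\epsilon$ and $\|f\|_\infty\leq3/4$ on the cube. By convexity, whenever $\gain(\xi',\xi)>0$,
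$$
\Psi(\xi')-\Psi(\xi)\geq\ip{\nabla\Psi(\xi)}{\xi'-\xi}\geq\frac{m}{\max\chi}\gain(\xi',\xi).
$$
So assumption \ref{et} holds with $\Phi=\Psi$.

\textit{Step 3: the game.} Take $N$ agents of each type. For a given agent, let $N_l\in\{N-1,N\}$ be the number of other agents of type $l$, and $X_l$ the number of them who choose action $1$. If the agent has type $j$, replace each monomial $\prod_l\xi_l^{k_l}$ of $f_j$ by
$$
\prod_l\frac{X_l(X_l-1)\cdots(X_l-k_l+1)}{N_l(N_l-1)\cdots(N_l-k_l+1)},
$$
and let its reward for action $1$ be $1-\zeta$ times the result. The $X_l$ are independent binomial variables, so this reward has expectation exactly $(1-\zeta)f_j(\xi)$. It differs from $(1-\zeta)f_j((X_l/N_l)_l)$ by $O(1/N)$, uniformly in the actions. Hence it lies in $[-1,1]$ for $N$ large. The reward is invariant under permutations of the other agents, as the model of \cite{vadori} requires. \qed

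\end{document}
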